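# Beating Big-M for Disjunctions of Generalized Cross Polytopes Takes $(nd)^{1-o(1)}$ Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull $\mathcal D$ of a disjunction of $n+1$ generalized cross polytopes in $\mathbb R^d$ has an exact linear formulation with $O(nd)$ variables. The big-M relaxation has only $O(n+d)$ variables, and for data in $[1,\kappa]$ it is within a factor $\kappa$ of $\mathcal D$. We ask what an intermediate number of variables can guarantee, and we show that there is no gain until that number is close to $nd$. For fixed $\kappa>1$ and $\delta>0$, there are data in $\{1,\kappa\}$ for which every relaxation with polynomially many constraints that is within a factor $\kappa-\delta$ of $\mathcal D$ has $(nd)^{1-o(1)}$ variables. Both the factor $\kappa$ and the exponent are best possible. The constraints may be linear, second-order conic of any dimension, semidefinite of order $(nd)^{o(1)}$, or conic of any kind in dimension $(nd)^{o(1)}$. For unrestricted data, a polynomial saving in variables forces a polynomial gap.

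**Keywords:** mixed-integer optimization, disjunction, generalized cross polytope, big-M, extended formulation, conic formulation, random subspace

## 1. Introduction

This paper concerns the polytope $\mathcal D$ that Qu and Lee [1, 2] associate with a disjunction of $n+1$ generalized cross polytopes in $\mathbb R^d$. In [2], they determine all of its exponentially many facets. They also report that, on random data in $[1,4]$, their pairwise inequalities close much of the gap left by optimal big-M lifting, and that the other facets close much of the rest.

A modeler who must fix a relaxation before seeing the objective thus has two kinds of options. The big-M and pairwise relaxations are inexact and use $O(n+d)$ variables. The formulation of Balas [3] is exact and uses $\Theta(nd)$. Our question is: *how many variables does a polynomial-size relaxation need in order to guarantee any improvement on big-M?* We show that the answer is $(nd)^{1-o(1)}$.

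**Definitions and notation.** We follow [2]. Let $[d]:=\{1,\dots,d\}$ and $N_0:=\{0,\dots,n\}$. The *data* are vectors $a^k\in\mathbb R^d_{++}$, which define $\mathcal P_k:=\{x:\sum_i a^k_i|x_i|\le1\}$, for $k\in N_0$. Unit vectors are written $\mathbf e_i$, with $\mathbf e_0:=0$, and
$$\mathcal D:=\operatorname{conv}\{(\pm\mathbf e_i/a^k_i,\ \mathbf e_k):k\in N_0,\ i\in[d]\}\subset\mathbb R^{d+n}.$$
For $z\in\mathbb R^n$, put $z_0:=1-\sum_{k=1}^nz_k$, and let $\Delta:=\{z:z_k\ge0\text{ for }k\in N_0\}$. We write $x(S):=\sum_{i\in S}x_i$, and similarly $z(R)$ for $R\subset N_0$. Elements of $N_0\times[d]$ are called *arcs*.

For $\alpha\in\mathbb R^d_+$, let $M_k(\alpha):=\max_i\alpha_i/a^k_i$. The *support inequality*
$$\sum_{i\in[d]}\alpha_i|x_i|\le\sum_{k\in N_0}M_k(\alpha)z_k\tag{1}$$
is valid for $\mathcal D$. The *big-M relaxation* $\mathcal L$ consists of $z\in\Delta$ and (1) for $\alpha=a^0,\dots,a^n$. It becomes linear with $d$ extra variables for the absolute values.

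A cone $\mathcal K$ is *proper* if it is closed, convex, pointed and full dimensional. We write $v\preceq v'$ for $v'-v\in\mathcal K$. A *formulation* is a set $\mathcal Q\subset\mathbb R^r$ of points $p=(x,z,y)$ whose projection to $(x,z)$ contains $\mathcal D$. It is given by any number of linear equations and by *constraints* $g(p)\in\mathcal K$, each with its own affine map $g$ and proper cone $\mathcal K$. It has $r$ *variables*, and it may depend arbitrarily on the data. Its *gap* is
$$\inf\{\rho\ge1:(x/\rho,z)\in\mathcal D\text{ for all }(x,z,y)\in\mathcal Q\text{ with }z\in\Delta\}.$$

A proper cone $\mathcal K$, or a constraint using it, has *parameter at most* $\vartheta$ if, for every $u\in\operatorname{int}\mathcal K$, there are a Euclidean norm $\|\cdot\|$ and a linear function $\ell$ such that

- **(K1)** $-u\preceq v\preceq u$ whenever $\|v\|\le1$;
- **(K2)** $\|v\|\le\ell(v)$ for all $v\in\mathcal K$;
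- **(K3)** $\ell(u)\le\vartheta$.

These conditions are modeled on the self-concordant barriers of Nesterov and Nemirovskii [4]. Linear and second-order cone constraints have parameter at most $2$ (Example 3).

**Organization and contributions.** In §2, we recall earlier work and record the upper bounds against which our results are measured. In §3, we construct a dense bipartite graph from subspaces over a finite field (Lemma 6). In §4, we show that certain signed weights on its arcs nearly preserve every conic constraint whose values are spread over many arcs (Proposition 10). In §5, we use these weights to find a point far from $\mathcal D$ in any formulation with few variables (Theorem 12). This gives our main lower bound (Theorem 13), the answer to the question above (Corollary 14), and a polynomial gap for unrestricted data (Corollary 15).

## 2. Big-M and extended formulations

We use the following consequence of the facet description of Qu and Lee.

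**Theorem 1 ([2]).** *The support inequalities and $z\in\Delta$ describe $\mathcal D$. The number of facets of $\mathcal D$ is at most $n+1+2^d\binom{n+d-1}{n}$.*

The closest earlier work on the number of variables is that of Conforti, Di Summa and Faenza, for two polytopes.

**Theorem 2 ([5]).** *Fix a polynomial $\sigma$. For every odd $d$, there are two polytopes in $\mathbb R^d$, given by $f_1$ and $f_2$ inequalities, such that every exact linear formulation of the convex hull of their union with at most $\sigma(f_1+f_2)$ inequalities has $\Omega(d)$ additional variables.*

They also obtain a bound of $\Omega(d/\log d)$ for approximations. Both proofs count facets. Because $\mathcal D$ has $2^{O(n+d)}$ facets, counting them cannot certify more than $O(n+d)$ variables.

For data in $\{1,\kappa\}$, the face of $\mathcal D$ on which $\sum_ix_i=1$ is the edge polytope of a bipartite graph. For graphs on $n$ nodes, such polytopes have exact linear formulations with $O(n^2/\log n)$ inequalities [6], and some require $\Omega(n\log n)$ inequalities [7]. A lower bound of that kind does not restrict the number of variables once polynomially many inequalities are allowed.

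**Example 3.** The ray $\mathbb R_+$ has parameter at most $1$. The automorphisms of a second-order or semidefinite cone act transitively on its interior, so for these it suffices to treat one $u$.

For the cone $\{(v_0,\bar v):\|\bar v\|_2\le v_0\}$ and $u=(1,0)$, take $\|v\|:=\sqrt2\|v\|_2$ and $\ell(v):=2v_0$. The parameter is at most $2$. For positive semidefinite matrices of order $s$ and $u=I$, take the Frobenius norm and the trace. The parameter is at most $s$.

Now let $\mathcal K\subset\mathbb R^s$ be any proper cone. The set $B:=\{\psi\in\mathcal K^*:\psi(u)=1\}$ is compact and spans the dual space. Choose $\psi_1,\dots,\psi_s\in B$ with the largest absolute determinant. By Cramer's rule, every $\psi\in B$ is a combination of them with coefficients in $[-1,1]$. Put
$$\|v\|:=\Big(s\sum_j\psi_j(v)^2\Big)^{1/2},\qquad \ell:=\sqrt s\sum_j\psi_j.$$
Then $|\psi(v)|\le\|v\|$ for $\psi\in B$, which gives (K1). Condition (K2) holds because each $\psi_j$ is nonnegative on $\mathcal K$. So the parameter is at most $\ell(u)=s^{3/2}$. ♣

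**Proposition 4.** *If all data lie in $[1,\kappa]$, then $\mathcal L$ has gap at most $\kappa$.*

*Proof.* Let $(x,z)\in\mathcal L$ and $\alpha\in\mathbb R^d_+$, and choose $k$ minimizing $M_k(\alpha)$. We have $\alpha\le M_k(\alpha)a^k$, and $M_l(a^k)\le\kappa$ for every $l$. Hence
$$\sum_i\alpha_i|x_i|\le M_k(\alpha)\sum_lM_l(a^k)z_l\le\kappa M_k(\alpha)\le\kappa\sum_lM_l(\alpha)z_l.$$
By Theorem 1, $(x/\kappa,z)\in\mathcal D$. ∎

Variables can be saved by grouping coordinates, an idea also used in the $P$-split formulations of [8]. The price is a larger gap or larger cones.

**Proposition 5.** *For all data and every integer $b\ge1$, there are formulations with $O(n+d+nd/b)$ variables and constraints of each of the following kinds:*

1. *a linear formulation with gap at most $b$;*
2. *an exact formulation whose cones have dimension at most $2b$.*

*Proof.* Partition $[d]$ into $\lceil d/b\rceil$ blocks $J$ of size at most $b$.

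(1). Take variables $y_{k,J}\ge0$ with $\sum_Jy_{k,J}\le z_k$, and require $|x_i|\le\sum_ky_{k,J}/a^k_i$ for $i\in J$. Every vertex of $\mathcal D$ extends to a solution. Every solution satisfies
$$\sum_i\alpha_i|x_i|\le\sum_{k,J}y_{k,J}\sum_{i\in J}\alpha_i/a^k_i\le b\sum_kM_k(\alpha)z_k.$$

(2). Partition $N_0$ similarly into blocks $K$. For each pair $(K,J)$, take the cone in $\mathbb R^J\times\mathbb R^K$ generated by the vertices of $\mathcal D$ indexed by $K\times J$, written in the coordinates $(x,z_0,\dots,z_n)$. Require $(x,z_0,\dots,z_n)$ to be a sum of one point from each cone. Because $\sum_{k\in N_0}z_k=1$, this expresses $(x,z)$ as a convex combination of vertices. ∎

The case $b=1$ of part (1) is a version of Balas's formulation.

## 3. A bipartite graph from subspaces

In this section, we construct the set $E$ of arcs on which our data will equal $1$ (Lemma 6). We then attach to each subspace $V$ two node sets joined by no arc of $E$, together with node weights that are concentrated on these sets (Lemma 7).

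**Parameters.** Throughout §3 and §4, $q>40$ is a prime and $t\ge2$ is an integer with $\max\{n+1,d\}\le q^{t^3-1}$. We set
$$h:=3t,\qquad c:=26t^2,\qquad\Omega:=\mathbb F_q^{2c},\qquad\tau:=q^{-2c-2t},\qquad\sigma:=\tau^2q^{-2t^2-1}.$$
Note that $c\le q^{t^2}$. Given matrices $X_i,Y_k\in\mathbb F_q^{2c\times h}$, for $i\in[d]$ and $k\in N_0$, define
$$E:=\{(k,i):Y_k^{\mathsf T}X_i=\mathbf e_1\mathbf e_1^{\mathsf T}\}.$$

**Lemma 6.** *The matrices can be chosen to have rank $h$ and to satisfy the following.*

1. *$|E|\ge\frac14q^{-h^2}(n+1)d$.*
2. *For every $\Theta\subset\Omega$ with $|\Theta|\le q^{-3t^2}|\Omega|$, fewer than $q^{2c}$ indices $i$ have $|\Theta\cap\operatorname{im}X_i|\ge q^t$. The same holds for the $Y_k$.*

*Proof.* Choose all matrices independently and uniformly among those of rank $h$.

Given $X_i$, the equation $Y^{\mathsf T}X_i=\mathbf e_1\mathbf e_1^{\mathsf T}$ confines each column of $Y$ to an affine subspace with $q^{2c-h}$ elements. Choosing each column outside the span of the earlier ones, we find at least
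$$(q^{2c-h}-q^h)^h\ge\tfrac12q^{(2c-h)h}$$
solutions of rank $h$. So each arc lies in $E$ with probability at least $\frac12q^{-h^2}$. Because $|E|/((n+1)d)\le1$, property (1) holds with probability at least $\frac14q^{-h^2}$.

Fix $\Theta$ as in (2). If $|\Theta\cap\operatorname{im}X_i|\ge q^t$, then there are linearly independent $\lambda^1,\dots,\lambda^t\in\mathbb F_q^h$ with all $X_i\lambda^j\in\Theta$. For fixed independent $\lambda^1,\dots,\lambda^t$, each $X_i\lambda^j$ is uniform outside the span of its predecessors, and so it lies in $\Theta$ with conditional probability at most $2q^{-3t^2}$. Thus
$$\Pr\big[|\Theta\cap\operatorname{im}X_i|\ge q^t\big]\le(2q^{h-3t^2})^t\le q^{-t^3}.$$
Take a union bound over $\Theta$ and over sets of $q^{2c}=|\Omega|$ indices. Property (2) fails for the $X_i$ with probability at most
$$2^{|\Omega|}(dq^{-t^3})^{|\Omega|}\le2^{-|\Omega|},$$
and likewise for the $Y_k$. Finally, $2^{1-|\Omega|}<\frac14q^{-h^2}$. ∎

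We fix such matrices. From now on, $V$ is a uniformly random $c$-dimensional subspace of $\Omega$, and all probabilities refer to $V$. Its annihilator $V^\perp$ under the dot product has the same distribution. Define
$$S_V:=\{i:X_i\lambda\in V\text{ for some }\lambda\text{ with }\lambda_1\ne0\},\qquad
\beta_i:=\frac{q^c}{q^h-1}\,\big|\{\lambda\ne0:X_i\lambda\in V\}\big|.$$
Let $\beta^0_i$ be defined like $\beta_i$, but counting only those $\lambda$ with $\lambda_1=0$. Define $R_V\subset N_0$, $\gamma_k$ and $\gamma^0_k$ in the same way, using $Y_k$ and $V^\perp$.

**Lemma 7.** *No arc of $E$ joins $R_V$ to $S_V$. For $i\notin S_V$, we have $\beta_i=\beta_i^0$. For every $i$,*
$$\mathbb E\beta_i\le1,\qquad\mathbb E\beta^0_i\le1/q,\qquad\Pr[i\in S_V]\le1/q.$$
*The corresponding statements hold for $R_V$, $\gamma_k$ and $\gamma_k^0$.*

*Proof.* If $(k,i)\in E$, $X_i\lambda\in V$ and $Y_k\lambda'\in V^\perp$, then
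$$0=(Y_k\lambda')^{\mathsf T}X_i\lambda=\lambda'_1\lambda_1.$$
This proves the first claim, and the second is immediate. A fixed nonzero vector lies in $V$ with probability $(q^c-1)/(q^{2c}-1)\le q^{-c}$. So the three quantities are at most $1$, $(q^{h-1}-1)/(q^h-1)$ and $q^{h-c}$, respectively. ∎

## 4. Signed weights and conic constraints

We will give the arc $(k,i)$ the weight $\beta_i+\gamma_k-1$, which is usually $-1$. In this section, we show that the rare positive weights nevertheless compensate for the negative ones, except with very small probability. We begin with a lemma on averages over $V$ (Lemma 8), apply it to one side of the graph (Lemma 9), and then combine the two sides (Proposition 10).

Signed weights are a standard tool for lower bounds on formulations, going back to Razborov's corruption argument [9]; see [10]. Following Fourier coefficients through a chain of hyperplanes is familiar from Meshulam [11]. For averages over random subspaces under other Fourier hypotheses, see [12].

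**Fourier coefficients.** Let $U$ be a subspace of $\Omega$, and let $f$ be an even function from $U$ to a Euclidean space. For $\eta$ in the dual space $U^*$, put
$$\hat f(\eta):=\operatorname{avg}_{\omega\in U}f(\omega)\cos(2\pi\eta(\omega)/q).$$
Because $f$ is even, this is the usual Fourier coefficient. Parseval's identity reads $\sum_\eta\|\hat f(\eta)\|^2=\operatorname{avg}_U\|f\|^2$. If $f'$ is the restriction of $f$ to a hyperplane $\ker\xi$, then orthogonality of characters gives
$$\widehat{f'}(\eta|_{\ker\xi})=\sum_{\eta'\in\eta+\mathbb F_q\xi}\hat f(\eta').\tag{2}$$

Throughout this section, $\mathcal K$ is a proper cone with parameter at most $\vartheta$, where $2\vartheta\le q^{t^2}$. When $u\in\operatorname{int}\mathcal K$ is given, $\|\cdot\|$ and $\ell$ are as in (K1)–(K3).

**Lemma 8.** *Let $u\in\operatorname{int}\mathcal K$ and $\nu\ge0$. Let $f$ be an even function on $\Omega$ with $\|f(\omega)\|\le q^{4t^2}$ for all $\omega$, and $\hat f(\eta)\succeq-\nu u$ for all $\eta$. Then, with probability at least $1-q^{-t^3}$,*
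$$\operatorname{avg}_Vf\succeq-(q^{t-1}\nu+q^{-t})\,u.$$

*Proof.* Generate $V$ in $c$ steps. Let $U_0:=\Omega$, and let $U_{j+1}:=\ker\xi_j$ for a uniformly random nonzero $\xi_j\in U_j^*$. By symmetry, we may take $V=U_c$. Let $f_j$ be the restriction of $f$ to $U_j$, let $\theta:=q^{-2t^2}$, and put
$$\Sigma_j:=\{\eta\in U_j^*:\|\hat f_j(\eta)\|>\theta\}.$$
By Parseval's identity, $|\Sigma_j|\le q^{12t^2}$.

Call step $j$ *bad* if the line $\mathbb F_q\xi_j$ contains the difference of two distinct elements of $\Sigma_j$. For $j<c$, the space $U_j^*$ has at least $q^c$ lines. So, whatever happened earlier, step $j$ is bad with probability at most $q^{24t^2-c}=q^{-2t^2}$. The probability of $t$ or more bad steps is therefore at most $c^tq^{-2t^3}\le q^{-t^3}$.

Starting from $\nu_0:=\nu$, we define numbers $\nu_j$ such that every coefficient of $f_j$ is $\succeq-\nu_ju$. After a bad step, (2) allows $\nu_{j+1}:=q\nu_j$. After any other step, each sum in (2) has at most one term indexed by $\Sigma_j$. Terms not indexed by $\Sigma_j$ are $\succeq-\theta u$ by (K1), so we may take $\nu_{j+1}:=\nu_j+q\theta$.

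If fewer than $t$ steps are bad, then
$$\nu_c\le q^{t-1}(\nu+cq\theta)\le q^{t-1}\nu+q^{t-t^2}\le q^{t-1}\nu+q^{-t}.$$
The result follows because $\operatorname{avg}_Vf=\hat f_c(0)$. ∎

**Lemma 9.** *Let $u\in\operatorname{int}\mathcal K$. Let $w_1,\dots,w_d\in\mathcal K$ satisfy $\sum_iw_i\preceq u$, and $w_i\preceq\tau u$ for all $i$. Then, with probability at least $1-q^{-t^3}$,*
$$\sum_i\beta_iw_i\succeq\sum_iw_i-\tfrac1q u.$$
*The same holds for vectors indexed by $N_0$, with the weights $\gamma_k$.*

*Proof.* Let $\varphi_i:\Omega\to\mathbb R$ equal $q^{2c}/(q^h-1)$ on $\operatorname{im}X_i\setminus\{0\}$ and $0$ elsewhere. Then $\operatorname{avg}_\Omega\varphi_i=1$ and $\operatorname{avg}_V\varphi_i=\beta_i$. The coefficient $\hat\varphi_i(\eta)$ is $1$ if $\eta$ vanishes on $\operatorname{im}X_i$, and it is $-1/(q^h-1)\ge-q^{-2t}$ otherwise. So $\Phi:=\sum_i\varphi_iw_i$ is even, takes values in $\mathcal K$, and satisfies $\hat\Phi(\eta)\succeq-q^{-2t}u$ for all $\eta$.

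To apply Lemma 8, we truncate $\Phi$. Let
$$\Theta:=\{\omega:\ell(\Phi(\omega))>\vartheta q^{3t^2}\}.$$
The function $\ell$ is nonnegative on $\mathcal K$, so $\operatorname{avg}_\Omega\ell(\Phi)\le\ell(u)\le\vartheta$. Markov's inequality gives $|\Theta|\le q^{-3t^2}|\Omega|$. Write $\Phi=\Phi'+\Phi''$, where $\Phi'':=\mathbf 1_\Theta\Phi$. Both parts are even and take values in $\mathcal K$.

By Lemma 6, all but at most $q^{2c}$ indices $i$ satisfy
$$\operatorname{avg}_\Omega(\mathbf 1_\Theta\varphi_i)\le\frac{q^t-1}{q^h-1}\le q^{-2t}.$$
For the remaining indices, this average is at most $1$. Hence, for every $\eta$,
$$\widehat{\Phi''}(\eta)\preceq\operatorname{avg}_\Omega\Phi''\preceq q^{-2t}u+q^{2c}\tau u=2q^{-2t}u.$$

Let $f:=\Phi'-\operatorname{avg}_\Omega\Phi'$. By (K2), $\|f\|\le2\vartheta q^{3t^2}\le q^{4t^2}$. Also $\hat f(0)=0$, and $\hat f(\eta)=\hat\Phi(\eta)-\widehat{\Phi''}(\eta)\succeq-3q^{-2t}u$ for $\eta\ne0$. By Lemma 8, with probability at least $1-q^{-t^3}$,
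$$\sum_i\beta_iw_i=\operatorname{avg}_V\Phi\succeq\operatorname{avg}_\Omega\Phi'+\operatorname{avg}_Vf\succeq\sum_iw_i-\big(2q^{-2t}+3q^{-t-1}+q^{-t}\big)u.$$
The last coefficient is at most $3q^{-t}\le1/q$. The proof for the $\gamma_k$ is the same, with $V^\perp$ in place of $V$. ∎

**Proposition 10.** *Let $u\in\mathcal K$ and $E'\subset E$. For $(k,i)\in E'$, let $g_{k,i}\in\mathcal K$ satisfy $g_{k,i}\preceq\sigma u$, and suppose that $\sum_{E'}g_{k,i}\preceq u$. Then, with probability at least $1-2q^{-t^3}$,*
$$\sum_{(k,i)\in E'}(\beta_i+\gamma_k-1)\,g_{k,i}\succeq-\tfrac3qu.\tag{3}$$

*Proof.* Suppose first that $u\in\operatorname{int}\mathcal K$. Let $w_i:=\sum_kg_{k,i}$ and $w'_k:=\sum_ig_{k,i}$. Call a node *heavy* if the value of $\ell$ on its vector exceeds $\tau$, and *light* otherwise. By (K3), each side has at most $\vartheta/\tau$ heavy nodes. By (K1) and (K2), the vector of a light node is $\preceq\tau u$.

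Apply Lemma 9 on each side, replacing the vectors of heavy nodes by $0$. Because all $\beta_i$ and $\gamma_k$ are nonnegative, with probability at least $1-2q^{-t^3}$,
$$\sum_{E'}(\beta_i+\gamma_k)g_{k,i}\succeq\sum_{i\text{ light}}w_i+\sum_{k\text{ light}}w'_k-\tfrac2qu.$$
The two sums on the right include every $g_{k,i}$ at least once, except for arcs with two heavy ends. Those arcs contribute a total $\preceq(\vartheta/\tau)^2\sigma u\preceq u/q$. This gives (3).

For general $u$, fix $u'\in\operatorname{int}\mathcal K$ and apply the above to $u+\delta u'$, for $\delta>0$. The corresponding events (3) decrease as $\delta\downarrow0$. Because $\mathcal K$ is closed, their intersection is the event (3) for $u$. ∎

## 5. The number of variables

We now bring in the number of variables. When it is small, a single set of arcs can be discarded so that every constraint is spread out on the rest (Lemma 11). Proposition 10 then produces a feasible point far from $\mathcal D$ (Theorem 12), and our lower bounds follow.

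The first step is a standard use of an Auerbach basis, as in sampling for $\ell_1$ regression [13].

**Lemma 11.** *Let $W\subset\mathbb R^E$ be a subspace of dimension $s$. There is a set $E'\subset E$ with $|E\setminus E'|\le s/\sigma$ such that $|\phi(e)|\le\sigma\|\phi\|_1$ for all $\phi\in W$ and $e\in E'$.*

*Proof.* Choose a basis $\phi_1,\dots,\phi_s$ of $W$ with $\|\phi_j\|_1=1$ that maximizes the absolute determinant. By Cramer's rule, the coefficients of any $\phi\in W$ are at most $\|\phi\|_1$ in absolute value. So $|\phi(e)|\le\|\phi\|_1\sum_j|\phi_j(e)|$. The numbers $\sum_j|\phi_j(e)|$ add up to $s$ over $e\in E$, so at most $s/\sigma$ of them exceed $\sigma$. ∎

**Theorem 12.** *Let $n,d,m,\vartheta\ge1$ and $0<\varepsilon\le\frac12$. Let $q\ge40/\varepsilon$ be a prime, and let $t\ge2$ be an integer with*
$$q^{t^3-1}\ge m+n+d+2,\qquad q^{t^2}\ge2\vartheta.$$
*Let $E$ be as in Lemma 6. Let $\mathcal Q\subset\mathbb R^r$, where $r\le nd\,q^{-120t^2}$, be given by linear equations and at most $m$ constraints of parameter at most $\vartheta$. Suppose that, for every $e=(k,i)\in E$, the set $\mathcal Q$ contains a point $p_e$ with $(x,z)=(\mathbf e_i,\mathbf e_k)$.*

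*Then there are sets $R\subset N_0$ and $S\subset[d]$, joined by no arc of $E$, and a point of $\mathcal Q$ with*
$$x\ge0,\qquad z\in\Delta,\qquad x(S)\ge1-\varepsilon,\qquad z(R)\ge1-\varepsilon.$$

*Proof.* Append the constraints $x_i\ge0$ for $i\in[d]$, $z_k\ge0$ for $k\in N_0$, and $1\ge0$. Every $p_e$ satisfies them, and there are now at most $m+n+d+2$ constraints.

*The weights.* Let $W$ consist of the functions $e\mapsto\phi(p_e)$, for affine $\phi:\mathbb R^r\to\mathbb R$. By Lemma 6,
$$\tfrac12\sigma|E|\ge\tfrac18nd\,q^{-115t^2-4t-1}\ge2nd\,q^{-120t^2}\ge r+1\ge\dim W.$$
So Lemma 11 gives a set $E'$ with $|E'|\ge|E|/2$. It does not depend on $V$. For $e=(k,i)\in E$, put
$$\mu_e:=\begin{cases}4/q+\beta_i+\gamma_k-1,&e\in E';\\ 4/q,&e\notin E'.\end{cases}$$

*Feasibility.* Consider a constraint $g(p)\in\mathcal K$, and let $u:=\sum_{e\in E}g(p_e)\in\mathcal K$. For $\psi\in\mathcal K^*$, the function $e\mapsto\psi(g(p_e))$ is a nonnegative element of $W$ with $\ell_1$-norm $\psi(u)$. So $\psi(g(p_e))\le\sigma\psi(u)$ for $e\in E'$. Because $\psi$ is arbitrary, $g(p_e)\preceq\sigma u$ for $e\in E'$. By Proposition 10,
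$$\sum_{e\in E}\mu_e\,g(p_e)\succeq\tfrac1qu\succeq0,\tag{4}$$
except with probability at most $2q^{-t^3}$.

Thus, with probability at least $1-2/q$, (4) holds for all constraints at once. In that case, the constraint $1\ge0$ gives $\sum_e\mu_e\ge|E|/q>0$, and we may define
$$p^*:=\frac{\sum_e\mu_ep_e}{\sum_e\mu_e}.$$
Being an affine combination of the $p_e$, this point satisfies the equations of $\mathcal Q$, as well as $\sum_ix_i=1$. By (4), it satisfies all constraints. So $p^*\in\mathcal Q$, with $x^*\ge0$ and $z^*\in\Delta$.

*Concentration on $S_V$ and $R_V$.* For $e=(k,i)\in E$, let $\chi_e:=\mathbf 1[i\in S_V]+\mathbf 1[k\in R_V]$. By Lemma 7, $\chi_e\in\{0,1\}$, and
$$\beta_i(2-\varepsilon-\chi_e)\le(1-\varepsilon)\beta_i+\beta_i^0.$$
Indeed, $\chi_e=1$ if $i\in S_V$, and $\beta_i=\beta_i^0$ otherwise. The analogous inequality holds for $\gamma_k$. Therefore
$$(\beta_i+\gamma_k-1)(2-\varepsilon-\chi_e)\le Z_e-(2-\varepsilon),$$
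where
$$Z_e:=(1-\varepsilon)(\beta_i+\gamma_k)+\beta^0_i+\gamma^0_k+\chi_e\ge0.$$

Let $Z$ be the average of $Z_e$ over $E'$. Lemma 7 gives $\mathbb EZ\le2-2\varepsilon+4/q\le2-1.9\varepsilon$. By Markov's inequality,
$$\Pr[Z\le2-1.4\varepsilon]\ge1-\frac{2-1.9\varepsilon}{2-1.4\varepsilon}\ge\frac\varepsilon4>\frac2q.$$
So we can fix $V$ such that $Z\le2-1.4\varepsilon$ and (4) holds for all constraints. For this $V$,
$$\sum_{e\in E}\mu_e(2-\varepsilon-\chi_e)\le\frac8q|E|-0.4\varepsilon|E'|\le\Big(\frac{16}q-0.4\varepsilon\Big)|E'|\le0.$$
Dividing by $\sum_e\mu_e$ gives $x^*(S_V)+z^*(R_V)\ge2-\varepsilon$. Each of the two terms is at most $1$, so each is at least $1-\varepsilon$. ∎

We turn this into a statement about $\mathcal D$. Besides the gap, we consider objectives of the type used in the experiments of [2], in which all $n+1$ polytopes tie. For $\alpha\in\mathbb R^d_+$, let
$$\mathfrak z_\alpha(\mathcal Q):=\sup\Big\{\alpha^{\mathsf T}x-\sum_{k\in N_0}M_k(\alpha)z_k:(x,z,y)\in\mathcal Q,\ z\in\Delta\Big\}.$$
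An exact formulation has value $0$.

**Theorem 13.** *There is an absolute constant $C$ with the following property. Let $n,d,m,\vartheta\ge1$, $\kappa>1$ and $0<\varepsilon\le\frac12$, and put*
$$L:=\vartheta^C\exp\left(C\Big(\log\frac1\varepsilon\Big)^{1/3}\Big(\log\frac{m+n+d}\varepsilon\Big)^{2/3}\right).$$
*There are data in $\{1,\kappa\}$ such that every formulation $\mathcal Q$ with at most $nd/L$ variables, and at most $m$ constraints of parameter at most $\vartheta$, satisfies the following.*

1. *The gap of $\mathcal Q$ is at least $\kappa-2\kappa^2\varepsilon$.*
2. *For some $\alpha\in\{0,1\}^d$, we have $\mathfrak z_\alpha(\mathcal Q)\ge1-\frac1\kappa-2\varepsilon$, while $\mathfrak z_\alpha(\mathcal L)\le1-\frac1\kappa$.*

*Proof.* By Bertrand's postulate, there is a prime $q\in[40/\varepsilon,80/\varepsilon]$. Let
$$t_1:=\big(1+\log_q(m+n+d+2)\big)^{1/3},\qquad t_2:=(\log_q2\vartheta)^{1/2},\qquad t:=\lceil\max\{t_1,t_2\}\rceil.$$
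Because $t_1>1$, we have $2\le t\le2\max\{t_1,t_2\}$, and $t$ satisfies the hypotheses of Theorem 12. Moreover,
$$t^2\log q\le4(\log q)^{1/3}\big(\log(q(m+n+d+2))\big)^{2/3}+4\log2\vartheta.$$
So $q^{120t^2}\le L$ for a suitable absolute constant $C$.

Set $a^k_i:=1$ for $(k,i)\in E$, and $a^k_i:=\kappa$ otherwise. Then $(\mathbf e_i,\mathbf e_k)\in\mathcal D$ for $(k,i)\in E$, so Theorem 12 applies to $\mathcal Q$. Take the sets $R,S$ and the point that it provides, and let $\alpha$ be the indicator vector of $S$. Both sets are nonempty. We have $1/\kappa\le M_k(\alpha)\le1$ for all $k$, and $M_k(\alpha)=1/\kappa$ for $k\in R$. Hence the point satisfies
$$\alpha^{\mathsf T}x\ge1-\varepsilon,\qquad\sum_kM_k(\alpha)z_k\le\frac1\kappa+\varepsilon.$$
This gives the bound on $\mathfrak z_\alpha(\mathcal Q)$. By the support inequality (1), the gap is at least
$$\frac{\kappa(1-\varepsilon)}{1+\kappa\varepsilon}\ge\kappa-2\kappa^2\varepsilon.$$

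Finally, take $k\in R$. The big-M inequality for $a^k$ has coefficient $\kappa$ on every $i\in S$, and its right-hand side is at most $\kappa$. So $\alpha^{\mathsf T}x\le1$ on $\mathcal L$, and $\mathfrak z_\alpha(\mathcal L)\le1-1/\kappa$. ∎

**Corollary 14.** *Fix $\kappa>1$ and $\delta>0$. Let $nd\to\infty$, with $\log m=o\big((\log nd)^{3/2}\big)$ and $\vartheta=(nd)^{o(1)}$. There are data in $\{1,\kappa\}$ for which every formulation with gap at most $\kappa-\delta$, and at most $m$ constraints of parameter at most $\vartheta$, has at least $(nd)^{1-o(1)}$ variables.*

*For polynomially many linear or second-order cone constraints, the bound is*
$$nd\cdot\exp\big(-O((\log nd)^{2/3})\big).$$

*Proof.* Apply Theorem 13 with a fixed $\varepsilon\le\frac12$ such that $2\kappa^2\varepsilon<\delta$. ∎

This answers the question of §1. Gap $\kappa$ is attained with $n+2d$ variables (Proposition 4), and gap $1$ with $O(nd)$ variables (Proposition 5). So neither the threshold $\kappa$ nor the exponent of $nd$ can be improved.

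Proposition 5 also saves a polynomial factor in variables by accepting either a polynomial gap or cones of polynomial parameter. One of these two concessions is unavoidable.

**Corollary 15.** *For all $A,\delta>0$, there is a $\zeta>0$ such that the following holds when $nd$ is sufficiently large. For some data, every formulation with at most $(nd)^{1-\delta}$ variables, and at most $(nd)^A$ constraints of parameter at most $(nd)^\zeta$, has gap at least $(nd)^\zeta$.*

*Proof.* For $0<\zeta\le1$, apply Theorem 13 with $m:=(nd)^A$, $\vartheta:=(nd)^\zeta$, $\kappa:=(nd)^\zeta+1$ and $\varepsilon:=1/(2\kappa^2)$. For large $nd$,
$$\log L\le C\big(\zeta+(3\zeta)^{1/3}(A+5)^{2/3}\big)\log nd.$$
This is at most $\delta\log nd$ when $\zeta$ is small enough. ∎

**Example 16.** Let $n=d\to\infty$ and $\kappa=4$, so that the data lie in the range used in [2]. Start with the pairwise relaxation. For every set of at most $(\log n)^{0.49}$ of the polytopes, add (1) for the coefficient vectors $\alpha$ of all vertical facets of their own disjunctive hull. By the facet count in [2], there are $\exp(O((\log n)^{1.49}))$ such vectors. Then add any $n^{1.99}$ new variables and any polynomial number of linear or second-order cone constraints, keeping $\mathcal D$ inside the projection.

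By Theorem 13, the worst-case gap is still $4-o(1)$. For some objective, the result closes only an $o(1)$ fraction of the gap left by $\mathcal L$. This is consistent with the good behavior reported in [2], where the data are drawn independently and the cutting planes are chosen after the objective is known. ♣

**Remark 17.** The lower bound does not depend on ties in the data. Suppose only that $a^k_i\in[\frac12,1]$ on $E$ and $a^k_i\ge\kappa$ off $E$. Then $\mathcal D$ still contains the points required by Theorem 12, and the same proof gives gap at least $\kappa(1-\varepsilon)/(1+2\kappa\varepsilon)$. This covers an open set of data.

The lower bound also does not depend on the $2^d$ facets of each $\mathcal P_k$. All points used have $x\ge0$, so it holds for the simplices $\mathcal P_k\cap\mathbb R^d_+$ as well. This gives a counterpart of Theorem 2 for $n+1$ polytopes, with a bound nearly proportional to $nd$.

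**Remark 18.** Three matters remain open. Our data come from a probabilistic construction and are not explicit. We have not determined the true subpolynomial factor in Corollary 14. Finally, Theorem 13 gives no information about semidefinite constraints whose order is a large power of $nd$.
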